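\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Sym}{\mathcal{S}_d}
\newcommand{\PD}{\mathcal{S}_d^{+}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Elicitability of Return Risk Measures of Latent Covariance Matrices from Gaussian Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

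\begin{document}
\maketitle

\begin{abstract}
Variances and covariance matrices are not observed, so forecasts about them have to be scored against returns. We consider $n$ returns on $d$ assets that are independent, centered and Gaussian given a random covariance matrix. For every $n$ and $d$, we determine the return risk measures of this matrix (i.e., normalized, monotone and congruence-equivariant functionals) that admit a strictly consistent scoring function with locally bounded second moments. First, we show that every such risk measure is a matrix Orlicz premium. Next, we prove that for $n<d$ only the mean qualifies. Finally, for $n\geq d$, we prove that a monotone Orlicz premium qualifies if and only if its Orlicz function extends holomorphically to the right half-plane and satisfies an explicit integrability condition, which depends only on $n-d$. Thus, except for the mean, each additional asset costs exactly one additional return. For example, the Karcher mean requires exactly $d$ returns and the harmonic mean exactly $d+4$.
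\end{abstract}

\section{Introduction}

The theory of elicitability, which goes back to Savage (\cite{S71}) and Osband (\cite{O85}), asks which functionals minimize an expected score, so that competing point forecasts of them can be ranked (see e.g., \cite{G11}, \cite{FZ16}). Return risk measures (\cite{BLR18}) are the normalized, monotone and positively homogeneous functionals of a positive random variable. Ayg\"un, Bellini and Laeven (\cite{ABL23}) showed that, under geometric convexity or identifiability, the elicitable ones are Orlicz premia. They also constructed scoring functions for Orlicz premia that extend the QLIKE loss of volatility forecasting. An axiomatization under continuity assumptions is given in \cite{ABL25}, and vector-valued return risk measures are studied in \cite{L26}.

These scoring functions take the outcome as an argument. Volatility, however, is latent, and so is the covariance matrix of several assets. The literature on noisy proxies has identified the losses that remain valid when the outcome is replaced by an unbiased proxy, and these are losses for the mean (\cite{HL06}, \cite{P11}, \cite{LRV13}, \cite{HD23}). This leaves open which other risk measures of a latent variance or covariance matrix can be evaluated, by any score, and how many returns this takes.

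We answer both questions in the basic model. In each period a covariance matrix $\Sigma$ of size $d$ is drawn, and $n$ returns are observed that are independent and $N(0,\Sigma)$ given $\Sigma$. The score may be any function of the forecast and the returns with locally bounded second moments; finite variance is what the usual tests of equal predictive accuracy require (\cite{DM95}). There are three contributions.

First, we show that a return risk measure that can be elicited from the returns is an Orlicz premium: its value $X$ solves
\[
\E\big[\Phi(X^{-1/2}\Sigma X^{-1/2})\big]=I
\]
for an increasing function $\Phi$ (Theorems~\ref{th:cxls} and~\ref{th:orlicz}). No convexity, continuity or identifiability of the risk measure is assumed. We also determine the class $\Oc_d$ of Orlicz functions for which the solution is monotone in dimension $d$.

Second, we solve a problem of unbiased estimation. For $n\geq d$, the quantity $\tr F(\Sigma)$ has an unbiased estimator with finite variance if and only if $F(\sigma^2)$ has one based on $n-d+1$ scalar observations from $N(0,\sigma^2)$ (Theorem~\ref{th:unbiased}).

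Third, we obtain the classification, which is our main result (Theorem~\ref{th:main}). If $n<d$, only the mean can be elicited. If $n\geq d$, the return risk measures that can be elicited are exactly the Orlicz premia for which $\Phi\in\Oc_d$ extends holomorphically to $\{\re z>0\}$ and
\begin{equation}\label{eq:intro}
\int_{|z-s|<s}\Big|\frac{\Phi(z)-1}{z}\Big|^2\big(s^2-|z-s|^2\big)^{(n-d+1)/2}\,\diff^2z<+\infty\quad\text{for all }s>0,
\end{equation}
where $\diff^2z$ is the area measure. In particular, quantiles of a latent variance, and expectiles other than the mean, cannot be elicited from any number of returns, whereas one return suffices for every $p$-norm. For $d$ assets, $d+4$ returns suffice whenever $\Phi$ is operator monotone.

Several ingredients have a history. For operator monotone $\Phi$, matrix Orlicz premia are the generalized Karcher means of P\'alfia (\cite{P16}), who proved that they are monotone and minimize an expected divergence, building on \cite{KA80}, \cite{LL11} and \cite{LP12}. The two conditions that define $\Oc_d$ are among those compared in \cite{HS12}. Correcting for noise by unbiased estimation is classical in measurement error models (\cite{S89}), and so is the construction of unbiased estimators from orthogonal polynomials (\cite{AD70}). The Hilbert spaces behind Section~\ref{sec:unbiased} are those of \cite{FK90}. Approximately unbiased estimators of spectral functions of $\Sigma$ are developed in \cite{K21}. To our knowledge, the exact reduction to $n-d+1$ scalar observations and the classification are new.

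Section~\ref{sec:rrm} contains the definitions and first properties. Section~\ref{sec:orl} establishes the axiomatizations of matrix Orlicz premia. Section~\ref{sec:unbiased} treats unbiased estimation. Section~\ref{sec:scores} proves the classification and gives examples.

\section{Return risk measures}\label{sec:rrm}

We work on a nonatomic probability space. Let $\Sym$ be the space of real symmetric $d\times d$ matrices, $\PD$ the cone of positive definite ones, and $O(d)$ the orthogonal group. We write $A\leq B$ if $B-A$ is positive semidefinite. Real functions act on symmetric matrices through their eigenvalues. Let $L^\infty_d$ be the set of random matrices $\Sigma$ such that $c^{-1}I\leq\Sigma\leq cI$ a.s.\ for some constant $c\geq1$.

\begin{definition}\label{def:rrm}
A return risk measure in dimension $d$ is a map $\rho\colon L^\infty_d\to\PD$ that is:
\begin{enumerate}[label={\alph*}),itemsep=0pt]
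\item normalized: $\rho(I)=I$
\item monotone: $\Sigma\leq\Sigma'$ a.s.\ implies $\rho(\Sigma)\leq\rho(\Sigma')$
\item congruence-equivariant: $\rho(G\Sigma G^\top)=G\rho(\Sigma)G^\top$ for every deterministic invertible matrix $G$.
\end{enumerate}
\end{definition}

Property c) means that the assessment is unaffected when the assets are replaced by $d$ linearly independent portfolios of them. For $d=1$ it is positive homogeneity, and we recover the notion of \cite{BLR18}. From b) and c),
\begin{equation}\label{eq:lip}
e^{-t}\Sigma'\leq\Sigma\leq e^t\Sigma'\quad\Longrightarrow\quad e^{-t}\rho(\Sigma')\leq\rho(\Sigma)\leq e^t\rho(\Sigma'),
\end{equation}
so $\rho$ is continuous under uniform convergence. If $\rho$ is law invariant, we also write $\rho(\mu)$, where $\mu$ is the law of $\Sigma$. It has convex level sets (CxLS) if $\rho(\mu)=\rho(\mu')=X$ implies $\rho(\lambda\mu+(1-\lambda)\mu')=X$ for all $\lambda\in(0,1)$.

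For $A\in\PD$, let $P_A$ be the law of a $d\times n$ matrix $R$ with independent $N(0,A)$ columns, let $\E_A$ be its expectation, and put $W=RR^\top$. Comparing densities gives
\begin{equation}\label{eq:lr}
\diff P_A/\diff P_{cI}\leq c^{nd}\quad\text{if }c^{-1}I\leq A\leq cI.
\end{equation}

\begin{definition}\label{def:eli}
A scoring function based on $n$ returns is a Borel function $S\colon\PD\times\R^{d\times n}\to\R$ such that $X\mapsto\E_A[S(X,R)^2]$ is locally bounded for each $A\in\PD$. Put $s(X,A)=\E_A[S(X,R)]$. We say that $\rho$ is elicitable from $n$ returns if, for some such $S$ and all $\Sigma\in L^\infty_d$,
\begin{equation}\label{eq:eli}
\rho(\Sigma)\text{ is the unique minimizer of }X\mapsto\E[s(X,\Sigma)].
\end{equation}
\end{definition}

By \eqref{eq:lr}, the second moment is locally bounded jointly in $(X,A)$. Ordinary elicitability corresponds to observing $\Sigma$ itself. It means that \eqref{eq:eli} holds for some $s$ such that each $s(X,\cdot)$ is Borel and locally bounded. Either notion implies law invariance and CxLS, because the expected score is linear in the law of $\Sigma$.

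In dimension $d\geq2$, Definition~\ref{def:rrm} is more restrictive than it looks. The rotation argument in the next proof is a familiar one in the theory of operator monotone functions.

\begin{lemma}\label{lem:basic}
Let $d\geq2$ and let $\rho$ be a law-invariant return risk measure. There is a law-invariant return risk measure $r$ in dimension one such that:
\begin{enumerate}[label={\alph*}),itemsep=0pt]
\item $\rho(\diag(\xi_1,\dots,\xi_d))=\diag(r(\xi_1),\dots,r(\xi_d))$
\item $r$ and $r^*(\xi):=1/r(1/\xi)$ are concave
\item $(\E[\Sigma^{-1}])^{-1}\leq\rho(\Sigma)\leq\E[\Sigma]$ for all $\Sigma\in L^\infty_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\rho(\xi I)$ commutes with $O(d)$, so it has the form $r(\xi)I$. This defines $r$. If $\Sigma=\diag(\xi_1,\dots,\xi_d)$, then $\rho(\Sigma)$ commutes with the matrices $\diag(\pm1,\dots,\pm1)$ and is diagonal. With $G=\diag(1,t,\dots,t)$ and $t$ large, we have $G^{-1}(\xi_1I)G^{-1}\leq\Sigma\leq G(\xi_1I)G$. Hence $\rho(\Sigma)_{11}=r(\xi_1)$, and a) follows.

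For general $\Sigma$ and $\eta>0$, we have $\Sigma\leq\diag((1+\eta)\Sigma_{11},t,\dots,t)$ for a large constant $t$. Using a), letting $\eta\downarrow0$ and rotating, we get
\begin{equation}\label{eq:compress}
v^\top\rho(\Sigma)v\leq r(v^\top\Sigma v)\quad\text{for every unit vector }v.
\end{equation}
The choice $\Sigma=\diag(\xi,\xi',1,\dots,1)$ and $v=(\sqrt\lambda,\sqrt{1-\lambda},0,\dots,0)^\top$ shows that $r$ is concave.

If $\xi$ is constant on each cell of a partition into $N$ equally likely events, averaging over cyclic shifts of its values gives $r(\xi)\leq r(\E[\xi])=\E[\xi]$. This inequality extends to all $\xi$ by approximating the quantile function from above by step functions. By \eqref{eq:compress}, $\rho(\Sigma)\leq\E[\Sigma]$. The remaining claims follow by applying the above to the return risk measure $\Sigma\mapsto\rho(\Sigma^{-1})^{-1}$.
\end{proof}

\section{Axiomatizations of matrix Orlicz premia}\label{sec:orl}

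\subsection{Matrix Orlicz premia: Definition and properties}

\begin{definition}
An Orlicz function is a continuous, strictly increasing function $\Phi\colon(0,+\infty)\to\R$ with $\Phi(1)=1$. When $d\geq2$, we also require that $\Phi$ is $C^1$ with $\Phi'>0$. We write
\[
f=\Phi-1,\qquad\psi(z)=\int_1^z\frac{f(t)}{t}\,\diff t,\qquad S_\Phi(X,A)=\tr\psi(X^{-1/2}AX^{-1/2}).
\]
The Orlicz premium $H_\Phi(\Sigma)$ is the solution $X\in\PD$ of
\begin{equation}\label{eq:orlicz}
\E\big[f(X^{-1/2}\Sigma X^{-1/2})\big]=0.
\end{equation}
\end{definition}

For $d=1$, $S_\Phi$ is the score of the relative error form in \cite{ABL23}. For operator monotone $\Phi$, it is the divergence in \cite{P16}.

When $f$ is $C^1$, put $f^{[1]}(z,w)=(f(z)-f(w))/(z-w)$, with $f^{[1]}(z,z)=f'(z)$, and
\[
K(z,w)=\tfrac12(z+w)f^{[1]}(z,w).
\]
The map $A\mapsto f(A)$ is then $C^1$. In an eigenbasis of $A$, with eigenvalues $z_i$, its derivative $D_A$ multiplies the $(i,j)$ entry by $f^{[1]}(z_i,z_j)$ (see Section~V.3 in \cite{B97}). Hence the operator $M_A[H]:=D_A[(AH+HA)/2]$ multiplies that entry by $K(z_i,z_j)$. If $f'>0$, it is positive definite on $\Sym$ for the trace inner product.

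\begin{proposition}\label{prop:orl}
Equation \eqref{eq:orlicz} has exactly one solution, which is the unique minimizer of $X\mapsto\E[S_\Phi(X,\Sigma)]$. The map $H_\Phi$ is normalized and congruence-equivariant, and it determines $f$ up to a positive factor.
\end{proposition}

\begin{proof}
The score depends only on the eigenvalues of $X^{-1}A$, so it is invariant under a common congruence of $X$ and $A$. A minimizer exists because $\psi\geq0$ tends to $+\infty$ at $0$ and at $+\infty$. For $0\neq H\in\Sym$ and $Z_t=e^{-tH/2}Ae^{-tH/2}$,
\[
\frac{\diff}{\diff t}S_\Phi(e^{tH},A)=-\tr\big(Hf(Z_t)\big).
\]
This is strictly increasing in $t$: for $d=1$ because $f$ is, and for $d\geq2$ because its derivative is $\tr(HM_{Z_t}[H])>0$. Therefore $I$ is a minimizer if and only if $\E[f(\Sigma)]=0$, and it is then the only one. Invariance gives the corresponding statement at every $X$, as well as equivariance. Finally, for $z<1<w$, the law on $\{zI,wI\}$ with premium $I$ determines $f(w)/f(z)$.
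\end{proof}

\begin{definition}
Let $\Oc_1$ be the class of all Orlicz functions. For $d\geq2$, let $\Oc_d$ be the class of Orlicz functions such that, for all $z_1,\dots,z_d>0$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\sum_{i,j}x_ix_jf^{[1]}(z_i,z_j)\geq0$ for all $x\in\R^d$
\item $\sum_{i,j}x_ix_jK(z_i,z_j)\leq0$ for all $x\in\R^d$ with $\sum_ix_i=0$.
\end{enumerate}
\end{definition}

The next proposition is proved in the Appendix.

\begin{proposition}\label{prop:mono}
$H_\Phi$ is monotone in dimension $d$ if and only if $\Phi\in\Oc_d$.
\end{proposition}

\subsection{Axiomatization based on CxLS}

\begin{theorem}\label{th:cxls}
Let $\rho$ be a return risk measure in dimension $d\geq2$. The following are equivalent:
\begin{enumerate}[label={\alph*}),itemsep=0pt]
\item $\rho$ is elicitable when $\Sigma$ is observed
\item $\rho$ is law invariant and has CxLS
\item $\rho=H_\Phi$ for some $\Phi\in\Oc_d$.
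\end{enumerate}
In this case, $\Phi$ can be chosen so that $1-1/z\leq f(z)\leq z-1$ for all $z>0$.
\end{theorem}

\begin{proof}
We know that c) implies a) and that a) implies b). Assume b), and let $r$ be as in Lemma~\ref{lem:basic}.

\emph{Step 1: construction of $f$.} Fix $\varepsilon\in(0,1)$ and $z\in(\varepsilon,1/\varepsilon)$. The function
\[
b\mapsto r\big((\varepsilon\delta_z+\delta_b)/(1+\varepsilon)\big)
\]
is nondecreasing and concave. By Lemma~\ref{lem:basic}c), it is less than $1$ for small $b$ and greater than $1$ for large $b$. So it equals $1$ at exactly one point $b_\varepsilon(z)$. Concavity of $r$ implies that $b_\varepsilon$ is convex. Concavity of $r^*$ implies that $w\mapsto1/b_\varepsilon(1/w)$ is convex. Put $f_\varepsilon=(1-b_\varepsilon)/\varepsilon$. Lemma~\ref{lem:basic}c) gives
\[
\frac{1-1/z}{1+\varepsilon(1-1/z)}\leq f_\varepsilon(z)\leq z-1.
\]
The functions $f_\varepsilon$ are thus concave and locally uniformly bounded as $\varepsilon\downarrow0$. Along a sequence, to which we now restrict $\varepsilon$, they converge locally uniformly to a concave function $f$ with $1-1/z\leq f(z)\leq z-1$. Since $(1/b_\varepsilon-1)/\varepsilon=f_\varepsilon/b_\varepsilon\to f$, the function $w\mapsto f(1/w)$ is convex.

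These two properties give opposite inequalities between the one-sided derivatives of $f$, so $f$ is $C^1$. They also show that $f'(z)$ is nonincreasing and $z^2f'(z)$ is nondecreasing. As $f'(1)=1$, we get $f'>0$. Hence $\Phi=1+f$ is an Orlicz function.

\emph{Step 2: the matrix equation.} Let $\mu=\sum_ip_i\delta_{A_i}$ be finitely supported with $\rho(\mu)=I$. We show that $V:=\sum_ip_if(A_i)$ vanishes. The idea is to balance each atom separately, at the displaced level $X=I+\varepsilon V$. For small $\varepsilon$, put
\[
Z_i=X^{-1/2}A_iX^{-1/2},\qquad B_i=X^{1/2}b_\varepsilon(Z_i)X^{1/2},\qquad\beta=\sum_ip_i\delta_{B_i}.
\]
The matrices $Z_i$ and $b_\varepsilon(Z_i)$ commute. By Lemma~\ref{lem:basic}a) and equivariance, each law $(\varepsilon\delta_{A_i}+\delta_{B_i})/(1+\varepsilon)$ has risk $X$. By CxLS,
\begin{equation}\label{eq:levelX}
\rho\big((\varepsilon\mu+\beta)/(1+\varepsilon)\big)=X.
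\end{equation}
On the other hand, $B_i=I+\varepsilon(V-f(A_i))+o(\varepsilon)$. Both the arithmetic and the harmonic mean of $\beta$ are therefore $I+o(\varepsilon)$, and so is $T:=\rho(\beta)$, by Lemma~\ref{lem:basic}c). The law $\beta'$ with atoms $T^{-1/2}B_iT^{-1/2}$ and weights $p_i$ has risk $I$. By CxLS again,
\begin{equation}\label{eq:levelI}
\rho\big((\varepsilon\mu+\beta')/(1+\varepsilon)\big)=I.
\end{equation}
Corresponding atoms in \eqref{eq:levelX} and \eqref{eq:levelI} differ by $o(\varepsilon)$. By \eqref{eq:lip}, $X=I+o(\varepsilon)$, that is, $V=0$.

By equivariance, $\rho(\Sigma)$ solves \eqref{eq:orlicz} whenever $\Sigma$ takes finitely many values. By uniform approximation, it does so for all $\Sigma$. Hence $\rho=H_\Phi$, and $\Phi\in\Oc_d$ by Proposition~\ref{prop:mono}.
\end{proof}

\subsection{Axiomatization based on returns}

Theorem~\ref{th:cxls} fails for $d=1$, as quantiles show. When the score is based on returns, the noise supplies the missing regularity. We state the smoothing argument for all $d$, since it is needed again in Section~\ref{sec:scores}.

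Let $\rho$ be law invariant, and let $U$ be uniform on $O(d)$ and independent of $\Sigma$. The risk of the law of $U\Sigma U^\top$ commutes with $O(d)$, so it has the form $\rho_0(\Sigma)I$. The functional $\rho_0$ is positively homogeneous, and $\rho_0=\rho$ if $d=1$.

\begin{lemma}\label{lem:smooth}
Let $\rho$ be a return risk measure that is elicitable from $n$ returns. There is a Borel function $\bar S\colon(0,+\infty)\times\R^{d\times n}\to\R$ such that:
\begin{enumerate}[label={\alph*}),itemsep=0pt]
\item $\E_A[\bar S(x,R)^2]$ is locally bounded and $\bar s(x,A):=\E_A[\bar S(x,R)]$ is smooth in $(x,A)$
\item $v(x,A):=-x\,\partial_x\bar s(x,A)$ is real analytic in $A$ and is not identically zero
\item $\E[v(\rho_0(\Sigma),\Sigma)]=0$ for all $\Sigma\in L^\infty_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ and $s$ be as in Definition~\ref{def:eli}, and let $\varphi$ be a smooth probability density on $\R$ with compact support. Put
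\[
\bar S(x,R)=\int_\R\int_{O(d)}\varphi(t)\,S(xe^tI,e^{t/2}UR)\,\diff U\,\diff t,
\]
with value $0$ where the integral does not converge absolutely. Minkowski's inequality gives the bound on the second moment. With $s_0(x,A)=\int s(xI,UAU^\top)\,\diff U$, we have
\begin{equation}\label{eq:sbar}
\bar s(x,A)=\int\varphi(t)\,s_0(xe^t,e^tA)\,\diff t=\int_0^{+\infty}\varphi\Big(\log\frac yx\Big)\,s_0\Big(y,\frac yxA\Big)\frac{\diff y}{y}.
\end{equation}
By the form of the Gaussian density, $s_0(y,\cdot)$ extends holomorphically to the complex symmetric matrices $A$ for which $\re A^{-1}$ is positive definite. The extension is locally bounded in $(y,A)$. The last expression in \eqref{eq:sbar} then shows that $\bar s$ is smooth and that $v$ is analytic in $A$.

For each $t$, the function $x\mapsto\E[s_0(xe^t,e^t\Sigma)]$ has the unique minimizer $\rho_0(\Sigma)$. The same therefore holds for $x\mapsto\E[\bar s(x,\Sigma)]$. This gives c) and shows that $v\not\equiv0$.
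\end{proof}

\begin{theorem}\label{th:orlicz}
Let $d,n\geq1$. A return risk measure that is elicitable from $n$ returns equals $H_\Phi$ for some $\Phi\in\Oc_d$ of class $C^1$.
\end{theorem}

\begin{proof}
For $d\geq2$ this follows from Theorem~\ref{th:cxls}. Let $d=1$. Choose $x_0$ with $v(x_0,\cdot)\not\equiv0$, and put $g(u)=v(x_0,x_0e^u)$ and $\pi(\xi)=\log\rho(e^\xi)$. By Lemma~\ref{lem:smooth}c) and homogeneity,
\begin{equation}\label{eq:weak}
\E[g(\xi-\pi(\xi))]=0\quad\text{for all bounded }\xi.
\end{equation}
In particular $g(0)=0$, so $g$ is analytic and nonconstant. It suffices to prove that $g$ is strictly monotone, since we can then take $f(z)=\pm g(\log z)$.

Let $\xi$ take the values $u_1,\dots,u_N$ on a fixed partition with probabilities $p_i>0$. Then $\pi$ is a nondecreasing Lipschitz function of $u$. Differentiating \eqref{eq:weak} gives, for almost every $u$,
\[
p_i\,g'(u_i-\pi)=\frac{\partial\pi}{\partial u_i}\sum_jp_j\,g'(u_j-\pi).
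\]
Thus $g'(u_i-\pi)g'(u_j-\pi)\geq0$ for all $i,j$, and by continuity this holds for every $u$. By uniform approximation, $g'$ does not change sign on the support of $\xi-\pi(\xi)$, for any bounded $\xi$.

Now let $\xi_\varepsilon$ be $0$ with probability $1-\varepsilon$ and uniform on $[-a,a]$ otherwise. Let $\pi_0\in[-a,a]$ be a limit point of $\pi(\xi_\varepsilon)$ as $\varepsilon\downarrow0$. Then $g$ is monotone on $[-a-\pi_0,a-\pi_0]$, and strictly so by analyticity. This interval contains $0$ and $-\pi_0$, and $g(-\pi_0)=0$ by \eqref{eq:weak}. Hence $\pi_0=0$. As $a>0$ is arbitrary, $g$ is strictly monotone on $\R$.
\end{proof}

\section{Unbiased estimation of spectral functions}\label{sec:unbiased}

\begin{definition}
A function $F\colon(0,+\infty)\to\R$ is $(d,n)$-estimable if there is a Borel function $g$ on $\R^{d\times n}$ such that $\E_A[g^2]<+\infty$ and $\E_A[g]=\tr F(A)$ for all $A\in\PD$.

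For an integer $m\geq1$, let $\B_m$ be the space of holomorphic functions $G$ on $\{\re z>0\}$ such that
\[
\int_{|z-s|<s}|G(z)|^2\big(s^2-|z-s|^2\big)^{m/2}\,\diff^2z<+\infty\quad\text{for all }s>0.
\]
A function on $(0,+\infty)$ is said to belong to $\B_m$ if it extends to an element of $\B_m$.
\end{definition}

Both classes are vector spaces that are invariant under dilations of the argument. The discs $|z-s|<s$ increase to the right half-plane. If $G(s(1-\zeta))=\sum_kb_k\zeta^k$, integration in polar coordinates shows that the integral above is finite if and only if
\begin{equation}\label{eq:coef}
\sum_{k\geq0}(k+1)^{-1-m/2}|b_k|^2<+\infty.
\end{equation}

We recall the facts on zonal polynomials that we need; see \cite{C66} and Sections~7.2, 7.3 and~7.6 in \cite{M82}. Let $\kappa=(k_1\geq\dots\geq k_d\geq0)$ be a partition of $k=|\kappa|$. Put $(a)_\kappa=\prod_i(a-\frac{i-1}2)_{k_i}$, where $(a)_j=a(a+1)\cdots(a+j-1)$. The zonal polynomials $C_\kappa$ with $|\kappa|=k$ form a basis of the $O(d)$-invariant homogeneous polynomials of degree $k$ on $\Sym$. They satisfy
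\begin{align}
\det(I-Z)^{-a}&=\sum_{k\geq0}\sum_{|\kappa|=k}(a)_\kappa\frac{C_\kappa(Z)}{k!},\qquad\|Z\|<1,\label{eq:binom}\\
\frac{C_\kappa(I)}{k!}&=\frac{\Delta_\kappa}{(\frac{d+1}2)_\kappa},\qquad\Delta_\kappa:=\prod_{i<j\leq d}\frac{2k_i-2k_j+j-i}{j-i}.\label{eq:CI}
\end{align}
Let $n\geq d$ and $\nu=n/2$. Denote by $L_\kappa$ the generalized Laguerre polynomial with parameter $(n-d-1)/2$, evaluated at $W/2$. The $L_\kappa$ span the invariant polynomials in $W$, and
\begin{equation}\label{eq:laguerre}
\E_A[L_\kappa]=(\nu)_\kappa C_\kappa(I-A),\qquad\E_I[L_\kappa L_{\kappa'}]=1_{\{\kappa=\kappa'\}}\,k!\,(\nu)_\kappa C_\kappa(I).
\end{equation}

The following estimate is the source of the number $n-d+1$. The symbol $\asymp$ denotes two-sided bounds with positive constants depending only on $d$ and $n$.

\begin{lemma}\label{lem:Q}
Let $n\geq d$ and $m=n-d+1$. For each $k\geq0$, there is a unique $Q_k$ in the span of $\{L_\kappa:|\kappa|=k\}$ such that $\E_A[Q_k]=\tr(I-A)^k$ for all $A\in\PD$. It satisfies
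\[
\E_I[Q_k^2]\asymp(k+1)^{1-m/2}.
\]
\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{eq:laguerre} and the linear independence of the $C_\kappa$. Clearly $Q_0=d$. For $k\geq1$, we differentiate the terms of degree $k$ in \eqref{eq:binom} at $a=0$ and obtain
\[
\tr Z^k=\frac1{(k-1)!}\sum_{|\kappa|=k}e_\kappa C_\kappa(Z),\qquad e_\kappa=(k_1-1)!\prod_{i\geq2}\Big(-\frac{i-1}2\Big)_{k_i}.
\]
Since $n\geq d$, all $(\nu)_\kappa$ are positive. By \eqref{eq:CI} and \eqref{eq:laguerre},
\begin{equation}\label{eq:Q}
Q_k=\frac1{(k-1)!}\sum_{|\kappa|=k}\frac{e_\kappa}{(\nu)_\kappa}L_\kappa,\qquad\E_I[Q_k^2]=k^2\sum_{|\kappa|=k}\frac{e_\kappa^2\,\Delta_\kappa}{(\frac{d+1}2)_\kappa(\nu)_\kappa}.
\end{equation}
For $d=1$, the last expression is $k!/(\nu)_k\asymp k^{1-n/2}$.

Let $d\geq2$. Since $(-1)_{j}=0$ for $j\geq2$, we have $e_\kappa\neq0$ if and only if $k_i\leq1$ for all $i\geq3$. For these partitions,
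\[
\Delta_\kappa\asymp(k_1-k_2+1)\big(k_1(k_2+1)\big)^{d-2}.
\]
The rest of the summand in \eqref{eq:Q} is a product over $i$. The indices $i\geq3$ contribute a factor $\asymp1$. By Stirling's formula, the indices $1$ and $2$ contribute
\[
\frac{(k_1-1)!^2}{(\frac{d+1}2)_{k_1}(\nu)_{k_1}}\asymp k_1^{-(n+d+1)/2},\qquad\frac{(-\frac12)_{k_2}^2}{(\frac d2)_{k_2}(\nu-\frac12)_{k_2}}\asymp(k_2+1)^{-(n+d+1)/2}.
\]
As $d-2-(n+d+1)/2=-2-m/2$, each nonzero summand is
\[
\asymp(k_1-k_2+1)\big(k_1(k_2+1)\big)^{-2-m/2}.
\]
Now $k/d\leq k_1\leq k$, at most $d$ of these partitions share a value of $k_2$, and $\sum_{j\geq0}(j+1)^{-2-m/2}$ converges. So the sum is at most a constant times $k^{-1-m/2}$. The partition $(k,0,\dots,0)$ gives the matching lower bound.
\end{proof}

\begin{theorem}\label{th:unbiased}
Let $n\geq d$ and $m=n-d+1$. A function $F$ is $(d,n)$-estimable if and only if it is differentiable and $F'\in\B_m$. In particular, $F$ is $(d,n)$-estimable if and only if it is $(1,m)$-estimable.
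\end{theorem}

\begin{proof}
By \eqref{eq:coef}, the condition $F'\in\B_m$ means that, for every $s>0$, there is an expansion
\begin{equation}\label{eq:taylor}
F(s(1-\zeta))=\sum_{k\geq0}a_k\zeta^k\ \text{ on }(-1,1),\qquad\sum_{k\geq0}(k+1)^{1-m/2}a_k^2<+\infty.
\end{equation}
We will use that, for $0<A<2I$, the likelihood ratio $\diff P_A/\diff P_I$ is a function of $W$ and belongs to $L^2(P_I)$. Thus $\E_A$ is continuous on $L^2(P_I)$.

Let $F$ be estimable by $g$. By dilation invariance, it suffices to prove \eqref{eq:taylor} for $s=1$. After conditioning on $W$ and averaging over $O(d)$, we may assume that $g$ is an invariant function of $W$ in $L^2(P_I)$. Polynomials are dense in $L^2$ of the Wishart law, because its moment generating function is finite near the origin. Hence $g=\sum_kg_k$ in $L^2(P_I)$, with $g_k$ in the span of $\{L_\kappa:|\kappa|=k\}$. Then
\[
\tr F(A)=\sum_k\E_A[g_k],\qquad0<A<2I,
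\]
and by \eqref{eq:laguerre} the $k$th term is a homogeneous polynomial of degree $k$ in $I-A$. Taking $A=(1-\zeta)I$ shows that $F(1-\zeta)=\sum_ka_k\zeta^k$ on $(-1,1)$. Taking $A=I-\zeta Z$ and comparing powers of $\zeta$ shows that $\E_A[g_k]=a_k\tr(I-A)^k$. By Lemma~\ref{lem:Q}, $g_k=a_kQ_k$, and \eqref{eq:taylor} follows from $\sum_k\E_I[g_k^2]<+\infty$.

Conversely, assume \eqref{eq:taylor} for all $s$. By Lemma~\ref{lem:Q}, the orthogonal series
\begin{equation}\label{eq:estimator}
g^{(s)}(W)=\sum_{k\geq0}a_kQ_k(W/s)
\end{equation}
converges in $L^2(P_{sI})$, and $\E_A[g^{(s)}]=\tr F(A)$ for $0<A<2sI$. By uniqueness of Laplace transforms, all $g^{(s)}$ agree almost everywhere with $g:=g^{(1)}$. By \eqref{eq:lr}, $g\in L^2(P_A)$ for every $A$.
\end{proof}

We also need a version of Hardy's inequality.

\begin{lemma}\label{lem:hardy}
If $F'\in\B_m$, then $F(z)/z\in\B_m$.
\end{lemma}

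\begin{proof}
With $a_k$ as in \eqref{eq:taylor}, the coefficients of $F(z)/z$ are $(a_0+\dots+a_k)/s$. By the Cauchy--Schwarz inequality,
\[
(a_0+\dots+a_k)^2\leq4(k+1)^{1/4}\sum_{j\leq k}(j+1)^{3/4}a_j^2.
\]
Since $\sum_{k\geq j}(k+1)^{-3/4-m/2}$ is at most a constant times $(j+1)^{1/4-m/2}$, condition \eqref{eq:coef} follows from \eqref{eq:taylor}.
\end{proof}

\section{Consistent scoring functions based on returns}\label{sec:scores}

\subsection{Fewer returns than assets}

When $n<d$, the obstruction has nothing to do with moments: the law of the returns does not determine the premium. The reason is a differential equation satisfied by $A\mapsto P_A$; see \cite{LBRH26} for differential equations as barriers to the identifiability of mixtures.

\begin{theorem}\label{th:singular}
Let $1\leq n<d$, and let $\rho$ be a law-invariant return risk measure with CxLS. If $\rho(\mu)$ is determined by the law $\int P_A\,\diff\mu(A)$ of the returns, then $\rho(\Sigma)=\E[\Sigma]$ for all $\Sigma$.
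\end{theorem}

\begin{proof}
By Theorem~\ref{th:cxls}, $\rho=H_\Phi$ with $1-1/z\leq f(z)\leq z-1$. Consider the differential operator $\Box=\det\big[\frac12(1+\delta_{ij})\,\partial/\partial A_{ij}\big]$ on $\Sym$, which is homogeneous of order $d$. It satisfies $\Box\,e^{\tr(AB)}=\det(B)\,e^{\tr(AB)}$ for $B\in\Sym$, as well as the symmetric Cayley identity (see \cite{CSS13})
\[
\Box(\det A)^a=a\big(a+\tfrac12\big)\cdots\big(a+\tfrac{d-1}2\big)(\det A)^{a-1}.
\]
Differentiating at $a=0$ shows that $\Box\log\det A\neq0$ at $A=I$. From the Taylor series of $\log\det(I+H)$, we conclude that
\begin{equation}\label{eq:box}
\Box\,\tr H^d\text{ is a nonzero constant.}
\end{equation}

Let $\varphi$ be smooth with compact support in $\PD$, and let $\sigma$ be the signed measure with density $\Box\varphi$. The characteristic function of $P_A$ at $T\in\R^{d\times n}$ is $e^{-\tr(ATT^\top)/2}$, and $\det(TT^\top)=0$. Integration by parts gives $\int P_A\,\diff\sigma(A)=0$. In particular, the positive and negative parts $\sigma^\pm$ have the same mass.

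For large $c$, there is a $B\in\PD$ with $cf(B)=-\int f(A)\,\diff\sigma^+(A)$. After normalization, the two measures $\sigma^\pm+c\delta_B$ generate the same law of returns. The first has premium $I$, and hence so does the second. Subtracting the two equations \eqref{eq:orlicz} gives
\begin{equation}\label{eq:annih}
\int f(A)\,\Box\varphi(A)\,\diff A=0.
\end{equation}

Fix a smooth, compactly supported probability density $\varphi_0$ on $\Sym$ and a test function $\eta$ on $(0,+\infty)$. The function $G(t)=\int\eta(s)f(s+t)\,\diff s$ is smooth near $0$. Apply \eqref{eq:annih} to $\varphi(A)=\varphi_0((A-sI)/\delta)$, take the trace and integrate against $\eta(s)$. For all small $\delta>0$, this gives
\[
\int\tr G(\delta H)\,\Box\varphi_0(H)\,\diff H=0.
\]
We expand $G$ to order $d$. The terms of lower degree vanish after integration by parts, so \eqref{eq:box} yields $G^{(d)}(0)=0$. As $\eta$ is arbitrary, $f^{(d)}=0$ in the sense of distributions, and $f$ is a polynomial. The bounds on $f$ force $f(z)=z-1$.
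\end{proof}

\subsection{Elicitability and the number of returns}

\begin{theorem}\label{th:main}
Let $d,n\geq1$, and let $\rho$ be a return risk measure in dimension $d$.
\begin{enumerate}[label={\alph*}),itemsep=0pt]
\item If $n<d$, then $\rho$ is elicitable from $n$ returns if and only if it is the mean.
\item If $n\geq d$, then $\rho$ is elicitable from $n$ returns if and only if $\rho=H_\Phi$, where $\Phi\in\Oc_d$ and
\[
\frac{\Phi(z)-1}{z}\in\B_{n-d+1}.
\]
In this case, $S$ can be chosen so that $\E_A[S(X,R)]=S_\Phi(X,A)$ for all $X,A\in\PD$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) For every $n$, the mean is elicited by the QLIKE score $\tr(X^{-1}W)/n+\log\det X$. The converse follows from Theorem~\ref{th:singular}, since the expected score depends only on the law of the returns.

b) Put $m=n-d+1$. Suppose that $\psi'(z)=f(z)/z$ belongs to $\B_m$. By Theorem~\ref{th:unbiased}, $\psi$ is estimable by some $g$. Put $S(X,R)=g(X^{-1/2}R)$. Under $P_A$, the matrix $X^{-1/2}R$ has law $P_Z$ with $Z=X^{-1/2}AX^{-1/2}$. Hence $\E_A[S(X,R)]=S_\Phi(X,A)$, and the second moments are locally bounded by \eqref{eq:lr}. By Proposition~\ref{prop:orl}, $S$ elicits $H_\Phi$.

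Conversely, let $\rho$ be elicitable from $n$ returns. By Theorem~\ref{th:orlicz}, $\rho=H_\Phi$ with $\Phi\in\Oc_d$ of class $C^1$. The given score need not be related to $S_\Phi$, so we have to recover $f$ from it. Let $\bar S$, $\bar s$ and $v$ be as in Lemma~\ref{lem:smooth}. Averaging \eqref{eq:orlicz} over $O(d)$ shows that $\rho_0(\Sigma)=x$ if and only if $\E[\tr f(\Sigma/x)]=0$. Thus
\[
\E[\tr f(\Sigma/x)]=0\quad\Longrightarrow\quad\E[v(x,\Sigma)]=0.
\]
The function $A\mapsto\tr f(A/x)$ takes both signs. Applying the implication to laws with one or two atoms, as in Osband's principle (\cite{O85}), we get
\[
v(x,A)=h(x)\tr f(A/x).
\]
The function $h(x)=v(x,2xI)/(d\,f(2))$ is smooth and not identically zero. Choose $x_0,\tau>0$ such that $h(x_0e^t)\neq0$ for $0\leq t\leq\tau$.

For $\chi\in C^1[0,\tau]$, put $F_\chi(z)=\int_0^\tau\chi(t)f(ze^{-t})\,\diff t$ and $w(t)=\chi(t)/h(x_0e^t)$. Then
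\begin{align*}
\tr F_\chi(A/x_0)&=-\int_0^\tau w(t)\,\frac{\diff}{\diff t}\bar s(x_0e^t,A)\,\diff t\\
&=w(0)\bar s(x_0,A)-w(\tau)\bar s(x_0e^\tau,A)+\int_0^\tau w'(t)\bar s(x_0e^t,A)\,\diff t.
\end{align*}
Replacing $\bar s(\cdot,A)$ by $\bar S(\cdot,R)$ in the last line gives an unbiased estimator, which has finite second moments by Minkowski's inequality. By dilation invariance, $F_\chi$ is $(d,n)$-estimable. By Theorem~\ref{th:unbiased}, $F_\chi'\in\B_m$.

Let $F_1$ and $F_2$ correspond to $\chi(t)=1/\tau$ and $\chi(t)=1-t/\tau$. Integration by parts gives $zF_2'(z)=f(z)-F_1(z)$. Therefore
\[
f(z)/z=F_2'(z)+F_1(z)/z,
\]
which belongs to $\B_m$ by Lemma~\ref{lem:hardy}.
\end{proof}

The score in b) is given explicitly by \eqref{eq:Q} and \eqref{eq:estimator} with $F=\psi$. Its conditional expectation given $\Sigma$ is the score that one would use if $\Sigma$ were observed. In expectation, it therefore ranks any two forecasts, correct or not, as that score does. This is the kind of robustness sought for the mean in \cite{HL06} and \cite{P11}.

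For $\Phi\in\Oc_d$, let $N_d(\Phi)$ be the least $n$ such that $H_\Phi$ is elicitable from $n$ returns in dimension $d$, with $N_d(\Phi)=+\infty$ if there is none.

\begin{corollary}\label{cor:number}
If $\Phi\in\Oc_d$ is not affine, then
\[
N_d(\Phi)=N_1(\Phi)+d-1.
\]
An Orlicz function belongs to $\Oc_d$ for every $d$ if and only if it is operator monotone, and then $N_d(\Phi)\leq d+4$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{th:main}, since $H_\Phi$ determines $f$ up to a factor. By Loewner's theorem, condition (i) holds for all $d$ if and only if $f$ is operator monotone. In that case (Corollary~2.1 in \cite{P16}),
\[
f(z)=\int_{[0,1]}\frac{z-1}{1-\lambda+\lambda z}\,\diff\theta(\lambda)
\]
for a finite positive measure $\theta$. It suffices to check (ii) for the integrand. With $u_i=1/(1-\lambda+\lambda z_i)$, the quadratic form in (ii) is the product of $\sum_ix_iu_i$ and $\sum_ix_iz_iu_i$. A convex combination of these two numbers equals $\sum_ix_i=0$, so their product is nonpositive.

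Finally, $|1-\lambda+\lambda z|\geq\frac12\min(1,|z|)$ for $\re z>0$. Hence $f$ is holomorphic there, and $|z|\,|f(z)|$ is bounded on each disc $|z-s|<s$. As $s^2-|z-s|^2\leq2s|z|$, we get $f(z)/z\in\B_5$.
\end{proof}

\subsection{Examples}

The main examples are collected in Table~\ref{tab:1}.

\begin{example}[Power means]
Let $f(z)=(z^p-1)/p$, with $f=\log$ for $p=0$. For $d=1$, the premium is $(\E[\Sigma^p])^{1/p}$, or the logarithmic certainty equivalent if $p=0$. For $d\geq2$, it is monotone if and only if $|p|\leq1$, by Lemma~\ref{lem:basic}c) and Corollary~\ref{cor:number}. It is then the matrix power mean of \cite{LP12}, or the Karcher mean if $p=0$.

In polar coordinates at the origin, one sees that \eqref{eq:intro} holds for $n\geq d$ if and only if $n-d+1>-4p$. Hence
\[
N_d(\Phi)=d+\lfloor4\max(-p,0)\rfloor,\qquad-1\leq p<1.
\]
The harmonic mean, $p=-1$, shows that the bound $d+4$ in Corollary~\ref{cor:number} is attained. For $d=1$ and $0\neq p>-n/4$, the score in Theorem~\ref{th:main} is, up to a term that does not depend on $x$,
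\[
S(x,R)=\frac{\Gamma(n/2)}{p^2\,\Gamma(n/2+p)}\Big(\frac W{2x}\Big)^p+\frac{\log x}p.
\]
This is a noise-corrected form of the PQLIKE score of \cite{ABL23}.
\end{example}

\begin{example}[Quantiles and expectiles]
Let $d=1$. The Orlicz function of the $q$-expectile, $\Phi(z)=1+q(z-1)^+-(1-q)(z-1)^-$, is analytic only for $q=1/2$. A quantile is not of the form $H_\Phi$ with $\Phi$ strictly increasing, because such a premium lies strictly between the atoms of a two-point law. Hence no number of returns elicits the Value-at-Risk of a latent variance, or an expectile other than the mean.
\end{example}

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|}
\hline
$\Phi(z)-1$ & Orlicz premium & $d=1$ & $d\geq2$\\
\hline\hline
$z-1$ & mean & $1$ & $1$\\
$\log z$ & Karcher mean & $1$ & $d$\\
$(z^p-1)/p$, $0<p<1$ & power mean & $1$ & $d$\\
$(z^p-1)/p$, $-1<p<0$ & power mean & $1+\lfloor-4p\rfloor$ & $d+\lfloor-4p\rfloor$\\
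$1-1/z$ & harmonic mean & $5$ & $d+4$\\
$(z^p-1)/p$, $p>1$ & $p$-norm & $1$ & not monotone\\
\hline
\end{tabular}
\caption{The least number of Gaussian returns from which an Orlicz premium is elicitable, in the sense of Definition~\ref{def:eli}.}
\label{tab:1}
\end{table}

\begin{remark}
The lower bound $n\geq d$ in Theorem~\ref{th:singular} holds for any notion of score. The exact thresholds above $d$ depend on the second moments required in Definition~\ref{def:eli}. For instance, $(n-d-1)W^{-1}$ is an integrable unbiased estimator of $A^{-1}$ as soon as $n\geq d+2$. We do not treat weaker moment conditions for $n\geq d$, non-Gaussian returns, or covariance matrices that vary within the period.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
The case $d=1$ is clear. Let $d\geq2$, and normalize $f'(1)=1$. Call a linear map on $\Sym$ positive if it preserves positive semidefiniteness.

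If $\Sigma_j\to\Sigma$ uniformly, the minimizers $H_\Phi(\Sigma_j)$ stay in a compact subset of $\PD$, and their limit points solve \eqref{eq:orlicz}. So $H_\Phi(\Sigma_j)\to H_\Phi(\Sigma)$. It therefore suffices to consider random matrices with values $A_1,\dots,A_N$ on a common partition with probabilities $p_i>0$.

By the implicit function theorem and equivariance, $H_\Phi$ is a $C^1$ function of $(A_1,\dots,A_N)$. At a point where it equals $I$, its partial derivative in $A_i$ is
\[
p_iM^{-1}D_{A_i},\qquad M:=\sum_jp_jM_{A_j}.
\]
By equivariance, $H_\Phi$ is monotone if and only if all these maps are positive.

Assume (i) and (ii). Each $D_A$ is positive, by (i) and the Schur product theorem. By (ii) and Schoenberg's theorem (\cite{S38}), the matrix $[e^{-tK(z_i,z_j)}]$ is positive semidefinite for $t\geq0$. Hence each $e^{-tM_A}$ is positive. By the Lie product formula, so is $e^{-tM}$. Then so is $M^{-1}=\int_0^{+\infty}e^{-tM}\,\diff t$, and $H_\Phi$ is monotone.

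Conversely, assume that $H_\Phi$ is monotone. Let $A_1=\diag(z_1,\dots,z_d)$ and $A_2=\diag(b_1,\dots,b_d)$, where $f(b_i)=-\varepsilon f(z_i)$ and $\varepsilon>0$ is small. With probabilities in the ratio $\varepsilon:1$, the premium is $I$. Up to positive factors, the two partial derivatives act by entrywise multiplication with the matrices
\[
\left[\frac{f^{[1]}(z_i,z_j)}{K(b_i,b_j)+\varepsilon K(z_i,z_j)}\right]\qquad\text{and}\qquad\left[\frac{f^{[1]}(b_i,b_j)}{K(b_i,b_j)+\varepsilon K(z_i,z_j)}\right].
\]
Applying the derivatives to the matrix of ones shows that both matrices are positive semidefinite. As $\varepsilon\downarrow0$, the first tends to $[f^{[1]}(z_i,z_j)]$, which gives (i). Since $b_i=1-\varepsilon f(z_i)+o(\varepsilon)$, the second has entries
\[
1+\varepsilon\Big(\frac{f(z_i)+f(z_j)}2-K(z_i,z_j)\Big)+o(\varepsilon).
\]
Evaluating its quadratic form at $x$ with $\sum_ix_i=0$, dividing by $\varepsilon$ and passing to the limit gives (ii).
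\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AD70} Abbey, J.L. and H.T. David (1970). The construction of uniformly minimum variance unbiased estimators for exponential distributions. \emph{Annals of Mathematical Statistics} 41, 1217--1222.

\bibitem{ABL23} Ayg\"un, M., F. Bellini and R.J.A. Laeven (2023). Elicitability of return risk measures. arXiv:2302.13070.

\bibitem{ABL25} Ayg\"un, M., F. Bellini and R.J.A. Laeven (2025). Generalized Orlicz premia. arXiv:2507.09181.

\bibitem{BLR18} Bellini, F., R.J.A. Laeven and E. Rosazza Gianin (2018). Robust return risk measures. \emph{Mathematics and Financial Economics} 12, 5--32.

\bibitem{B97} Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem{CSS13} Caracciolo, S., A.D. Sokal and A. Sportiello (2013). Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Advances in Applied Mathematics} 50, 474--594.

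\bibitem{C66} Constantine, A.G. (1966). The distribution of Hotelling's generalised $T_0^2$. \emph{Annals of Mathematical Statistics} 37, 215--225.

\bibitem{DM95} Diebold, F.X. and R.S. Mariano (1995). Comparing predictive accuracy. \emph{Journal of Business \& Economic Statistics} 13, 253--263.

\bibitem{FK90} Faraut, J. and A. Kor\'anyi (1990). Function spaces and reproducing kernels on bounded symmetric domains. \emph{Journal of Functional Analysis} 88, 64--89.

\bibitem{FZ16} Fissler, T. and J.F. Ziegel (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics} 44, 1680--1707.

\bibitem{G11} Gneiting, T. (2011). Making and evaluating point forecasts. \emph{Journal of the American Statistical Association} 106, 746--762.

\bibitem{HL06} Hansen, P.R. and A. Lunde (2006). Consistent ranking of volatility models. \emph{Journal of Econometrics} 131, 97--121.

\bibitem{HS12} Hiai, F. and T. Sano (2012). Loewner matrices of matrix convex and monotone functions. \emph{Journal of the Mathematical Society of Japan} 64, 343--364.

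\bibitem{HD23} Hoga, Y. and T. Dimitriadis (2023). On testing equal conditional predictive ability under measurement error. \emph{Journal of Business \& Economic Statistics} 41, 364--376.

\bibitem{K21} Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{Journal of the European Mathematical Society} 23, 765--843.

\bibitem{KA80} Kubo, F. and T. Ando (1980). Means of positive linear operators. \emph{Mathematische Annalen} 246, 205--224.

\bibitem{L26} Laudag\'e, C. (2026). Geometrically convex return risk measures on AM-algebras. arXiv:2606.26031.

\bibitem{LRV13} Laurent, S., J.V.K. Rombouts and F. Violante (2013). On loss functions and ranking forecasting performances of multivariate volatility models. \emph{Journal of Econometrics} 173, 1--10.

\bibitem{LL11} Lawson, J. and Y. Lim (2011). Monotonic properties of the least squares mean. \emph{Mathematische Annalen} 351, 267--279.

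\bibitem{LBRH26} Le, D., N. Bariletto, A. Rinaldo and N. Ho (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

\bibitem{LP12} Lim, Y. and M. P\'alfia (2012). Matrix power means and the Karcher mean. \emph{Journal of Functional Analysis} 262, 1498--1514.

\bibitem{M82} Muirhead, R.J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem{O85} Osband, K. (1985). \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.

\bibitem{P16} P\'alfia, M. (2016). Operator means of probability measures and generalized Karcher equations. \emph{Advances in Mathematics} 289, 951--1007.

\bibitem{P11} Patton, A.J. (2011). Volatility forecast comparison using imperfect volatility proxies. \emph{Journal of Econometrics} 160, 246--256.

\bibitem{S71} Savage, L.J. (1971). Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association} 66, 783--801.

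\bibitem{S38} Schoenberg, I.J. (1938). Metric spaces and positive definite functions. \emph{Transactions of the American Mathematical Society} 44, 522--536.

\bibitem{S89} Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics -- Theory and Methods} 18, 4335--4358.

\end{thebibliography}

\end{document}
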